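# THE ENERGY COST OF PRIVATE CONSTRAINTS IN DISTRIBUTED QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nodes, linked by Gaussian channels of noise variance $\sigma^2$, minimize a common strictly convex quadratic function of $x_1,x_2\in\mathbb R^d$. The Hessian has identity diagonal blocks and a coupling block $B$ with singular values $s_1\ge s_2\ge\cdots$. Each variable is confined to a convex subset of the unit ball, of dimension at most $k$, which only its own node knows. We ask how much communication energy an arbitrary protocol needs, in the worst case, to reach mean square error $\epsilon$. The answer is governed by the water-filling value $C(P)=\max\{\sum_j\ln(1+s_j^2p_j):p_j\ge0,\ \sum_jp_j\le P\}$. If $s_1$ is bounded away from one and $\epsilon\le s_k^2/12$, the minimum energy is $\Theta(\sigma^2C(k/\epsilon))$, uniformly in $d$, $k$ and $B$. If the first feasible set is a single point and the nodes share randomness, it is $(1+o(1))\sigma^2C(k/\epsilon)$ whenever $C(k/\epsilon)$ dominates both $k$ and $\ln(1/\epsilon)$. In particular, for isotropic coupling in dimension $d\ge k/\epsilon$, the $\epsilon^{-1}$ law known for linear analog messaging holds for all protocols, including digital ones.

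***Index Terms*—** Distributed optimization, Local constraints, Communication energy, Water-filling, Interactive communication

## 1. INTRODUCTION

Suppose that two battery-powered nodes $S_1,S_2$ must minimize a cost $f(x_1,x_2)$ subject to $x_1\in X_1$ and $x_2\in X_2$. Node $S_i$ sets the vector $x_i$, it alone knows the set $X_i$, and the nodes talk over noisy channels.

In a sensor network, $X_i$ expresses local prior knowledge. A sensor that reconstructs a long signal may know that it is a mixture of a few locally measured templates. An anchor node knows its variable exactly. In both cases the node has few degrees of freedom, but its partner does not know in which directions they lie. We ask what this ignorance costs in energy.

Razavi and Luo [1] proved that a family of linear analog schemes needs energy $\Omega(\epsilon^{-1})$, and gave matching designs. Local constraints are part of their problem statement, but their analysis concerns unconstrained scalar variables. Razavi, Zhang and Luo [2] later showed that, in fixed dimension, digital messages reduce the energy to a polylogarithm of $1/\epsilon$. This suggests that the $\epsilon^{-1}$ law is only a limitation of analog messaging. We show that with private constraints in high dimension it can be unavoidable. A different model in which analog transmission is near optimal, with a gradient oracle behind a low-SNR channel, is studied in [3].

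The closest lower bounds concern inner products. The Gap-Hamming theorem [4] gives the order $\epsilon^{-1}$ for one inner product in high dimension. Hadar, Liu, Polyanskiy and Shayevitz [5] found the exact constant for one correlation with unlimited samples. Bounds on the order of the communication are also known for high-precision inner products [6], cross-covariance matrices [7] and bilinear forms of probability vectors [8]. Non-interactive compression of inner products is treated in [9, 10]. None of these works gives the sharp interactive cost for an arbitrary coupling spectrum.

We make two contributions. The first is a lower bound for all protocols, in terms of the capacity that the coupling block would have as a vector Gaussian channel at signal-to-noise ratio $k/\epsilon$. The second is a pair of designs. In the ranges stated in Theorem 1, one matches the leading constant when a node is an anchor, and the other matches the order for general convex constraints.

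Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, and $E$ is expectation. Entropy and mutual information are measured in nats.

## 2. ALGORITHM FRAMEWORK

The cost function is
$$f(x_1,x_2)=\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2+x_2^TBx_1+b_1^Tx_1+b_2^Tx_2, \tag{1}$$
where $B\ne0$ has singular values $1>s_1\ge\dots\ge s_d\ge0$. Every positive definite Hessian takes this form after a linear change of variable at each node, and we measure norms in the new variables. After local rotations, $B=\mathrm{diag}(s_1,\dots,s_d)$.

Both nodes know $B$, $\epsilon$ and an integer $1\le k\le d$. The private data of $S_i$ are $b_i$ and a nonempty closed convex subset $X_i$ of the unit ball, whose affine hull has dimension at most $k$. An instance is *anchored* if $X_1$ is a single point. We write $x^*$ for the minimizer of $f$ on $X_1\times X_2$.

**A. Communication scheme:** A protocol has any finite number of slots, assigned alternately to the nodes. In slot $t$ one node sends a real number $y(t)$, possibly zero, and the other receives
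$$r(t)=y(t)+n(t), \tag{2}$$
where the $n(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. Each symbol, and each final output $\hat x_i$, may be any measurable function of the node's data, the symbols it has received, and a shared random seed.

The energy of a protocol is the supremum over instances of $E\sum_ty(t)^2$. Let $\mathcal E(\epsilon)$ be the infimum of the energy over protocols with $E\|\hat x-x^*\|^2\le\epsilon$ on every instance. Define $\mathcal E_a(\epsilon)\le\mathcal E(\epsilon)$ in the same way using anchored instances only.

**B. Local computation scheme:** Local computation is free. Our designs use the projection $\Pi_i$ onto $X_i$. With $i'$ denoting the other node, the minimizer satisfies
$$x_i^*=\Pi_i(-b_i-Bx_{i'}^*). \tag{3}$$
Let $L_i$ be the orthogonal projector onto the subspace parallel to the affine hull of $X_i$. Projecting onto this hull first does not change the value of $\Pi_i$, so
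$$\|\Pi_i(y)-\Pi_i(y')\|\le\|L_i(y-y')\|. \tag{4}$$
Thus at most $k$ coordinates of the noise affect a node.

Finally, for $P>0$ define
$$C(P)=\max\Big\{\sum_j\ln(1+s_j^2p_j):\ p_j\ge0,\ \sum_jp_j\le P\Big\}. \tag{5}$$
By concavity, $C(cP)\ge cC(P)$ for $0<c\le1$. The maximizer is the water-filling allocation $p_j=(1/\lambda-1/s_j^2)_+$, where $\lambda>0$ is determined by $\sum_jp_j=P$ [11]. Put
$$g_j=\frac1{1+s_j^2p_j}=\min\Big(1,\frac{\lambda}{s_j^2}\Big),\qquad Q=\sum_j(1-g_j).$$
Then
$$C(P)=\sum_j\ln\frac1{g_j},\qquad g_js_j^2\le\lambda,\qquad \lambda P=Q\le C(P). \tag{6}$$

## 3. REQUIRED COMMUNICATION ENERGY

Write $C_\epsilon=C(k/\epsilon)$ and $\Lambda=\ln(e+s_1^2/\epsilon)$.

**Theorem 1**

(a) *There is an absolute constant $K_0$ such that, for every $\epsilon>0$,*
$$C_\epsilon-23\,k^{1/3}C_\epsilon^{2/3}\ \le\ \frac{\mathcal E_a(\epsilon)}{\sigma^2}\ \le\ C_\epsilon+K_0\big(\Lambda^{1/3}C_\epsilon^{2/3}+\Lambda\big).$$
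*Hence $\mathcal E_a(\epsilon)\sim\sigma^2C_\epsilon$ along any sequence of problems with $C_\epsilon/(k+\Lambda)\to\infty$.*

(b) *If $s_1\le s<1$ and $0<\epsilon\le s_k^2/12$, then*
$$10^{-5}\sigma^2C_\epsilon\ \le\ \mathcal E_a(\epsilon)\ \le\ \mathcal E(\epsilon)\ \le\ K(s)\,\sigma^2C_\epsilon,$$
*where $K(s)$ depends only on $s$. The last inequality holds for every $\epsilon>0$ and needs no shared seed.*

We prove the lower bounds here and the upper bounds in Section 4.

**Proof (a)** We feed the protocol a random instance made of weakly correlated Gaussian vectors. An orthogonal expansion of its error then bounds the information it must reveal. Fix a protocol with finite energy $\mathcal E$ and error at most $\epsilon$ on anchored instances. Let $\mathcal T$ consist of the seed and all symbols received by either node. The following fact is standard.

**Lemma 1** *Let $W,Y_1,Y_2$ be independent of one another and of the seed and noise. Suppose that the data of $S_i$ are a function of $(W,Y_i)$. Then $Y_1$ and $Y_2$ are independent given $(W,\mathcal T)$, and $I(Y_1,Y_2;\mathcal T\mid W)\le\mathcal E/(2\sigma^2)$.*

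Indeed, given the data and the seed, the density of the received symbols is proportional to $\prod_t\exp(-(r(t)-y(t))^2/2\sigma^2)$. Each factor involves the data of only one node, which proves the independence. The relative entropy of this law from pure noise equals the conditional expectation of $\sum_ty(t)^2/(2\sigma^2)$. Its average bounds the mutual information.

*Step 1: A random instance.* Fix $0<\eta\le1/6$, and take $p_j,g_j,Q$ at
$$P=\frac{k}{(1+\eta)^2\epsilon}.$$
Only indices with $p_j>0$ are used below. Distribute them one at a time among classes $J_1,\dots,J_k$, always choosing a class with the smallest current weight $Q_l=\sum_{j\in J_l}(1-g_j)$. At the end, $Q_l\le Q/k+1$ for every $l$.

Let $\theta_1,\dots,\theta_k$ have density $\mu(\theta)=(2/\eta)\sin^2(\pi\theta/\eta)$ on $(0,\eta)$. Let $W_j,U_j',V_j'$ be standard normal. All these variables are independent. For $j\in J_l$, set $\rho_j=1-\exp(-\theta_l\sqrt{g_j})\le\eta$ and
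$$U_j=\sqrt{\rho_j}\,W_j+\sqrt{1-\rho_j}\,U_j',\qquad V_j=\sqrt{\rho_j}\,W_j+\sqrt{1-\rho_j}\,V_j'. \tag{7}$$
This prior is the usual one for the van Trees inequality. Combining it with a common random component follows [5].

Define
$$\tilde u=\sum_j\sqrt{p_j/P}\;U_je_j,\qquad N=\lceil\|\tilde u\|^2/\eta\rceil,\qquad u=\frac{\tilde u}{\sqrt{\eta N}},\qquad v_l=\sum_{j\in J_l}\sqrt{1-g_j}\;V_je_j .$$
Then $\|u\|\le1$ and $E[\eta N]\le1+\eta$. The instance has $b_1=b_2=0$ and $X_1=\{u\}$, and $X_2$ is the unit ball of $\mathrm{span}(v_1,\dots,v_k)$. Since $\|Bu\|<1$, equation (3) gives $\langle v_l,x_2^*\rangle=-\langle v_l,Bu\rangle$.

*Step 2: The errors.* Put $\bar Q=(1+\eta)(Q/k+1)+1/(2\eta^2)$, and let $G_l$ be the indicator of $\|v_l\|^2\le\bar Q$. The variable $\|v_l\|^2$ has mean $Q_l$ and variance at most $2Q_l$. Also
$$(\bar Q-Q_l)^2\ge\Big(\eta Q_l+\frac1{2\eta^2}\Big)^2\ge\frac{2Q_l}{\eta},$$
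so Chebyshev's inequality gives $\Pr(G_l=0)\le\eta$.

Let $c_j=s_j\sqrt{p_j(1-g_j)}=(1-g_j)/\sqrt{g_j}$, and define
$$\delta_l=G_l\sqrt{\eta NP}\,\langle v_l,\hat x_2-x_2^*\rangle=G_l\sum_{j\in J_l}c_jU_jV_j+G_l\sqrt{\eta NP}\,\langle v_l,\hat x_2\rangle. \tag{8}$$
The $v_l$ are orthogonal, and the error guarantee holds conditionally on $(U,V)$. Therefore
$$\sum_lE\delta_l^2\le(1+\eta)P\bar Q\epsilon\le Q+k+\frac{k}{2\eta^2}. \tag{9}$$

*Step 3: A variable orthogonal to the errors.* Let
$$Z_l=\sum_{j\in J_l}\sqrt{g_j}\,U_j'V_j'+\frac{\mu'(\theta_l)}{\mu(\theta_l)},\qquad\text{so that}\qquad EZ_l^2=\sum_{j\in J_l}g_j+\frac{4\pi^2}{\eta^2}.$$
The standard bivariate normal density $\phi_\rho(x,y)$ with correlation $\rho$ satisfies $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$. Write $\phi_\rho$ as a mixture over $W_j$, as in (7), and differentiate in $x$ and $y$. This gives
$$E[U_j'V_j'\mid\theta,U,V]=(1-\rho_j)\,\partial_\rho\ln\phi_\rho(U_j,V_j)\big|_{\rho=\rho_j}.$$
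Since $d\rho_j/d\theta_l=\sqrt{g_j}(1-\rho_j)$, it follows that
$$E[Z_l\mid\theta,U,V]=\frac{\partial}{\partial\theta_l}\ln\Big(\mu(\theta_l)\prod_{j\in J_l}\phi_{\rho_j}(U_j,V_j)\Big).$$
Integrate against the conditional density of $\theta_l$. As $\mu$ vanishes at both endpoints, we obtain $E[Z_l\mid U,V]=0$. Now $\delta_l$ is a function of $(U,V)$, the seed and the channel noise, so $E[\delta_lZ_l]=0$. Let $m$ be the number of indices in use. From (9) and $Q+\sum_jg_j=m$,
$$\sum_lE(\delta_l+Z_l)^2\le m+k+\frac{40k}{\eta^2}. \tag{10}$$

*Step 4: An orthogonal system.* Let $\mathcal F$ be generated by $\mathcal T$, $N$ and all the $\theta_l,W_j,G_l$. Apply Lemma 1 with $W=((\theta_l),(W_j))$, $Y_1=U'$ and $Y_2=V'$. Given $W$, the variable $N$ depends only on $U'$, and the $G_l$ depend only on $V'$. Hence $U'$ and $V'$ remain independent given $\mathcal F$. The positive integer variable $N$ has entropy at most $1+\ln EN$, so
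$$I:=I(U',V';\mathcal F)\le\frac{\mathcal E}{2\sigma^2}+1+\ln\Big(1+\frac1\eta\Big)+k\ln2. \tag{11}$$

Take the innovations of the two vectors in opposite orders:
$$\xi_j=U_j'-E[U_j'\mid\mathcal F,(U_i')_{i<j}],\qquad \zeta_j=V_j'-E[V_j'\mid\mathcal F,(V_i')_{i>j}].$$
Set $\psi_j=\xi_j\zeta_j$ and $w_j=E[\psi_j^2\mid\mathcal F]=E[\xi_j^2\mid\mathcal F]\,E[\zeta_j^2\mid\mathcal F]$. Note that $Ew_j\le E(U_j'V_j')^2=1$. Conditionally on $\mathcal F$, independence gives three facts.

1. The $\psi_j$ are mutually orthogonal.
2. Each $\psi_j$ is orthogonal to every square integrable function of $U'$ alone or of $V'$ alone.
3. $E[\psi_jU_i'V_i'\mid\mathcal F]$ equals $w_j$ if $i=j$, and zero otherwise. For $i<j$ the factor $E[\xi_jU_i'\mid\mathcal F]$ vanishes, and for $i>j$ the factor $E[\zeta_jV_i'\mid\mathcal F]$ vanishes.

The chain rule and the maximum entropy property of the normal law give
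$$h(U'\mid\mathcal F)\le\tfrac12\sum_jE\ln\big(2\pi e\,E[\xi_j^2\mid\mathcal F]\big),$$
and likewise for $V'$. Since $I=m\ln(2\pi e)-h(U'\mid\mathcal F)-h(V'\mid\mathcal F)$, we get
$$\sum_jE\ln w_j\ge-2I. \tag{12}$$

*Step 5: Bessel's inequality.* Given $\mathcal F$, the last term of (8) depends on $V'$ alone. Moreover, $U_jV_j-(1-\rho_j)U_j'V_j'$ is a function of $U'$ plus a function of $V'$. Thus, for $j\in J_l$,
$$E[(\delta_l+Z_l)\psi_j\mid\mathcal F]=\beta_jw_j,\qquad \beta_j=G_l(1-\rho_j)c_j+\sqrt{g_j}.$$
Bessel's inequality given $\mathcal F$, the bound $x\ge1+\ln x$, and (12) yield
$$\sum_lE(\delta_l+Z_l)^2\ \ge\ \sum_jE[\beta_j^2w_j]\ \ge\ m-2I+\sum_jE\ln\beta_j^2. \tag{13}$$
If $G_l=1$, then $\beta_j\sqrt{g_j}=1-\rho_j(1-g_j)\ge1-\eta+\eta g_j\ge g_j^{\eta}$. If $G_l=0$, then $\beta_j^2=g_j$. Consequently
$$E\ln\beta_j^2\ge\big((1-\eta)(1-2\eta)-\eta\big)\ln\frac1{g_j}\ge(1-4\eta)\ln\frac1{g_j}.$$
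Comparing (10) with (13) gives $2I\ge(1-4\eta)C(P)-k-40k/\eta^2$. Using (11), $C(P)\ge(1-2\eta)C_\epsilon$ and $\eta\le1/6$, we conclude that
$$\frac{\mathcal E}{\sigma^2}\ge(1-6\eta)C_\epsilon-\frac{41k}{\eta^2}.$$
This inequality is trivially true for $\eta>1/6$ as well. The choice $\eta=2(k/C_\epsilon)^{1/3}$ proves the lower bound in **(a)**.

**Proof (b)** If $C_\epsilon\ge46^3k$, part **(a)** gives $\mathcal E_a(\epsilon)\ge\sigma^2C_\epsilon/2$. Since $46^3<10^5$, it remains to show that $\mathcal E_a(\epsilon)\ge\sigma^2k$.

Work in the first $k$ coordinates. Take $b_1=b_2=0$, let $X_2$ be the unit ball, and let $X_1=\{u\}$ with $u$ uniform on $[-k^{-1/2},k^{-1/2}]^k$. Then $x_2^*=-Bu$, so $S_2$ recovers $u$ with mean square error at most $\epsilon/s_k^2\le1/12$. By Lemma 1 and the maximum entropy bound,
$$\frac{\mathcal E}{\sigma^2}\ge2I(u;\mathcal T)\ge k\ln\frac4k-k\ln\frac{2\pi e}{12k}=k\ln\frac{24}{\pi e}>k.\qquad\blacksquare$$

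### 3.1. Extension to Feedback and to Multiple Nodes

The lower bounds use the structure of the channel only through Lemma 1. Its proof allows each symbol to depend on all earlier received symbols, so the bounds hold even with free noiseless feedback.

They also hold for $n$ nodes joined by any set of orthogonal point-to-point links of the form (2). Suppose that the Hessian has identity diagonal blocks, and let $B$ be any one of its nonzero off-diagonal blocks. Give all the other nodes the feasible set $\{0\}$ and a zero linear term. Their transmissions contribute likelihood factors that involve no private data, so Lemma 1 remains valid for the total energy.

## 4. OPTIMUM ENERGY DESIGNS

Put $x_i^\circ=\Pi_i(-b_i)$. By (3), $\|x_i^*-x_i^\circ\|\le s_1$. Each node first intersects $X_i$ with the ball of radius $s_1$ about $x_i^\circ$. This leaves $x^*$ unchanged, so we may assume that $X_i$ has diameter at most $2s_1$. Outputs will always lie in $X_i$.

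### 4.1. Anchored Instances

Let $X_1=\{u\}$. The anchor simulates a Gaussian observation of $Bu$ by rejection sampling, in the spirit of [12]. It sends the index of the sample by pulse position, as in [13].

Fix $0<\eta\le1/2$ and take $g_j,Q$ at $P=k/((1-\eta)^2\epsilon)$. Then $C(P)\le(1+6\eta)C_\epsilon$. Let
$$\bar z=\sqrt P\,Bu,\qquad \nu_u=\mathcal N(\bar z,I_d),\qquad \nu=\mathcal N(0,\mathrm{diag}(1/g_j)),\qquad \ell=\ln\frac{d\nu_u}{d\nu}.$$
We have
$$\ell(\bar z+n)=\tfrac12\sum_j\Big(\ln\frac1{g_j}-n_j^2+g_j(\bar z_j+n_j)^2\Big).$$
By (6), $\sum_jg_j\bar z_j^2\le\lambda P=Q$. Under $\nu_u$, the mean of $\ell$ is therefore at most $C(P)/2$, and its variance is
$$\sum_j\Big(\tfrac12(1-g_j)^2+g_j^2\bar z_j^2\Big)\le2C(P).$$
With $\Gamma=C(P)/2+\sqrt{2C(P)/\eta}$, Chebyshev's inequality gives $\nu_u(\ell>\Gamma)\le\eta$.

Set $F=\ln(e+12s_1^2/(\eta\epsilon))$ and $M=\lceil2Fe^\Gamma\rceil$. The seed provides $M$ independent samples from $\nu$. The anchor accepts each with probability $e^{\ell-\Gamma}\mathbf 1\{\ell\le\Gamma\}$. The probability that none is accepted is at most $e^{-F}$. Otherwise, the first accepted sample $z$ has law $\nu_u(\cdot\mid\ell\le\Gamma)\le\nu_u/(1-\eta)$.

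Let $\chi=\sqrt{2(\ln M+F)}$. Out of $M$ slots, the anchor uses only the one indexed by its sample, with amplitude $\sigma(\chi+\sqrt{2F})$. Node $S_2$ selects the first slot whose received value exceeds $\sigma\chi$, or an arbitrary slot if there is none. By the Gaussian tail bound, it misidentifies the pulse with probability at most $2e^{-F}$. It outputs $\Pi_2(-b_2-z/\sqrt P)$ for the selected sample. By (4), the mean square error is at most
$$\frac{k}{(1-\eta)P}+3e^{-F}\cdot4s_1^2\le(1-\eta)\epsilon+\eta\epsilon=\epsilon.$$

We have $\chi^2\le(1+\eta)C(P)+2/\eta^2+O(F)$ and $F\le\Lambda+\ln(12/\eta)$. The energy divided by $\sigma^2$ is thus at most
$$(1+\eta)\chi^2+2(1+1/\eta)F\le(1+O(\eta))C_\epsilon+O(\Lambda/\eta^2).$$
Taking $\eta=\min\{1/2,(\Lambda/C_\epsilon)^{1/3}\}$ completes the proof of Theorem **1(a)**. $\blacksquare$

### 4.2. General Instances

Now neither node knows in advance the vector that it must convey. The design has a digital phase, which locates $Bx_i^*$ to within $O(\sqrt\lambda)$, followed by an uncoded analog phase. Here $\lambda$ is taken at $P=k/\epsilon$, and implied constants depend only on $s$.

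If $\epsilon\ge2s_1^2$, the outputs $x_i^\circ$ suffice and no energy is used. Assume $\epsilon<2s_1^2$. Since $C_\epsilon\ge\ln(1+s_1^2/\epsilon)$, we have $\Lambda=O(C_\epsilon)$. Put
$$q=\sqrt s,\qquad D=\frac2{q(1-q)},\qquad R_t=s_1q^t,\qquad m_t=\#\{j:s_j>R_t\}.$$
Let $T$ be the largest integer $t\ge0$ with $R_t\ge2\sqrt\lambda$, or zero if there is none. In either case $R_T\le2\sqrt\lambda/q$.

*Digital phase.* We quantize increments on shrinking scales, as Tsitsiklis and Luo do [14], but only in the $m_t$ strongest coordinates. Suppose first that bits are delivered without error. Both nodes keep vectors $z_1(t),z_2(t)$, supported on those coordinates, such that
$$\|Bx_i(t)-z_i(t)\|\le2R_t,\qquad\|x_i(t)-x_i^*\|\le DR_t. \tag{14}$$
These bounds hold at $t=0$ with $x_i(0)=x_i^\circ$ and $z_i(0)=0$. For $t<T$, node $S_i$ computes
$$x_i(t+1)=\Pi_i(-b_i-z_{i'}(t)).$$
By (3) and (14), its error is at most $q^2DR_t+2R_t=DR_{t+1}$. It follows that $Bx_i(t+1)-z_i(t)$ has norm at most $(2D+2)R_t$.

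The ball of this radius in $\mathbb R^{m_{t+1}}$ has an $R_{t+1}$-net of size $e^{O(m_{t+1})}$. Node $S_i$ sends the index of the net point nearest to the first $m_{t+1}$ coordinates of $Bx_i(t+1)-z_i(t)$. Both nodes add that point to $z_i(t)$. The remaining coordinates of $Bx_i(t+1)$ have norm at most $R_{t+1}$, so (14) holds at $t+1$.

The number of bits is $O(\sum_{t=1}^Tm_t)$, and by (6),
$$\sum_{t=1}^Tm_t\le\sum_{j:\,s_j>2\sqrt\lambda}\Big(1+\frac{\ln(s_j/\sqrt\lambda)}{\ln(1/q)}\Big)=O(C_\epsilon).$$

Sending $\pm\sigma$ and detecting signs turns (2) into a fixed binary symmetric channel. Schulman's theorem [15] states that any noiseless two-party protocol of $n$ bits can be simulated deterministically over such a channel, with $O(n)$ uses and failure probability $e^{-\Omega(n)}$. We pad our protocol to length $O(C_\epsilon+\Lambda)$ so that the failure probability is at most $\epsilon/(16s_1^2)$. This phase uses energy $O(\sigma^2C_\epsilon)$.

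*Analog phase.* Put $z_i=z_i(T)$ and $R=(D+2)R_T$. Using its own copy of $z_i$, node $S_i$ forms
$$X_i'=\{x\in X_i:\|Bx-z_i\|\le R\},$$
with projection $\Pi_i'$. If this set is empty, the node stays silent and outputs $x_i^\circ$. Otherwise it starts from $\tilde x_i(0)=\Pi_i'(x_i(T))$. Let $\tau_t=Rq^t/\sqrt k$. At iteration $t$, it transmits the vector
$$y_i(t)=\frac\sigma{\tau_t}\big(B\tilde x_i(t)-z_i\big)$$
coordinate by coordinate. On receiving the noisy version $r_{i'}(t)$ of $y_{i'}(t)$, it sets
$$\tilde x_i(t+1)=\Pi_i'\Big(-b_i-z_{i'}-\frac{\tau_t}\sigma r_{i'}(t)\Big). \tag{15}$$
The nodes stop at the first $T'\ge0$ with $4D^2R^2q^{2T'}\le\epsilon$, and output their iterates.

Suppose that the digital phase succeeded. By (14), $x_i^*\in X_i'$, so (3) holds with $\Pi_i'$ in place of $\Pi_i$. Let $\Delta_t=\max_i(E\|\tilde x_i(t)-x_i^*\|^2)^{1/2}$. Then $\Delta_0\le R$, and (4) gives
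$$\Delta_{t+1}\le q^2\Delta_t+\tau_t\sqrt k=q^2\Delta_t+Rq^t.$$
By induction $\Delta_t\le DRq^t$, so the final mean square error is at most $\epsilon/2$. After a failure the squared error is at most $8s_1^2$, which contributes at most $\epsilon/2$ to the mean.

Whether or not a failure occurred, $\|y_i(t)\|\le\sigma R/\tau_t$. The energy of this phase is therefore at most
$$2\sigma^2k\sum_{t<T'}q^{-2t}=O\Big(\frac{\sigma^2kR^2}\epsilon\Big)=O(\sigma^2\lambda P)=O(\sigma^2C_\epsilon), \tag{16}$$
where the last step is (6). This completes the proof of Theorem **1(b)**. $\blacksquare$

## 5. EXAMPLES

*Isotropic coupling.* For $B=aI_d$ with fixed $0<a<1$,
$$C_\epsilon=d\ln\Big(1+\frac{a^2k}{d\epsilon}\Big).$$
For fixed $d$ this is logarithmic in $1/\epsilon$. For $d\ge a^2k/\epsilon$ and $\epsilon\le a^2/12$, every protocol needs energy $\Omega(\sigma^2a^2k/\epsilon)$. The analog iteration (15) alone attains this order: take $T=0$ and use the first estimate in (16).

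For anchored instances, one uncoded transmission of $\sigma\sqrt{k/\epsilon}\,Bu$, rescaled and projected by $S_2$, gives error at most $\epsilon$ with energy at most $\sigma^2a^2k/\epsilon$. By Theorem **1(a)**, this is optimal including the constant when $\epsilon\to0$ and $d\epsilon/k\to\infty$.

*Public directions.* Suppose instead that both nodes know the two affine hulls. The problem then reduces to (1) in dimension $k$, with coupling norm at most $s_1$. Theorem **1(b)** gives energy $O(\sigma^2k\ln(1+s_1^2/\epsilon))$ for every $d$. Even for two line segments, keeping the hulls private can thus raise the energy from $O(\ln(1/\epsilon))$ to $\Theta(1/\epsilon)$.

*Decaying spectra.* Fix $k$, $0<a<1$ and $\alpha>0$, and let $\epsilon\to0$. Let $m$ be the number of positive $p_j$, and assume that $d$ is large enough that $m<d$.

If $s_j=aj^{-\alpha}$, then $a^2P\sim\frac{2\alpha}{2\alpha+1}m^{2\alpha+1}$ and $C(P)\sim2\alpha m$. Hence
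$$\mathcal E_a(\epsilon)\sim2\alpha\sigma^2\Big(\frac{(2\alpha+1)a^2k}{2\alpha\epsilon}\Big)^{1/(2\alpha+1)}.$$
If $s_j=ae^{-\alpha j}$, then $\ln P\sim2\alpha m$ and $C(P)\sim\alpha m^2$. Hence
$$\mathcal E_a(\epsilon)\sim\frac{\sigma^2}{4\alpha}\ln^2\frac1\epsilon .$$
In both cases $\mathcal E(\epsilon)$ has the same order. In particular, every exponent of $1/\epsilon$ between zero and one occurs.

## 6. CONCLUSION AND FUTURE WORK

For the cost (1) with private convex constraints of dimension at most $k$, the minimum communication energy has order $\sigma^2C(k/\epsilon)$ in the range of Theorem **1(b)**. For anchored instances the leading constant is one, once $C(k/\epsilon)$ dominates $k+\Lambda$. The $\epsilon^{-1}$ law of analog messaging and the logarithmic behavior of digital messaging are the low-SNR and high-SNR ends of this one capacity formula.

We have not determined the leading constant when both nodes have nontrivial feasible sets. The dependence on $1-s_1$ and matching designs for many nodes also remain open.
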